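# A short proof of the maximal deviation theorem for quantile curves of nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the Gumbel limit theorem of Zhou (2010) for local linear quantile estimates of locally stationary time series. The strong invariance principle and the chaining arguments of the original proof are replaced by one Taylor expansion and Bernstein's inequality. Two regularity conditions are removed, and the smoothing window need only contain a polylogarithmic number of observations. The same lemmas yield the limit law of the integrated squared difference test. We also show that the theorem is false as printed. Its original proof uses a dependence condition that does not follow from the listed assumptions, and we prove the theorem under the condition actually used.

## 1. Introduction

To judge whether an estimated trend agrees with a proposed formula, one needs the distribution of the largest estimation error. Limit laws for such maxima have a long history; see, for example, Bickel and Rosenblatt (1973) for densities and Wu and Zhao (2007) for mean trends. Zhou (2010, Theorem 1) obtained one for the quantile curves of

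$$X_i=G(i/n,\mathcal F_i),\qquad i=1,\dots,n,$$

where $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$, the $\varepsilon_i$ are i.i.d. and $G$ is measurable. The purpose of this paper is to prove that theorem by simpler means.

The original argument imports two substantial results. One is the uniform Bahadur representation of Zhou and Wu (2009), which rests on chaining and on three derivatives of a conditional distribution function. The other is the strong invariance principle of Wu and Zhou (2011). Both must be refined before use. Coupling of partial sums has remained a standard route to simultaneous inference in time; see Karmakar, Richter and Wu (2022) and Bonnerjee, Karmakar and Wu (2024), among others.

A second line of work compares maxima in distribution. Chernozhukov, Chetverikov and Kato (2013) treated independent vectors, and Zhang and Cheng (2018) and Jirak, Peer and Wu (2026) treated time series. Closest to our setting is Dette and Wu (2021), on means of functional time series. They observe that kernel weights are too sparse for the standard bounds, and they rearrange the nonzero entries before developing a Gaussian approximation.

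Our proof has two steps. Since the data enter the quantile score only through indicators, we may work with bounded variables whose memory has length $O(\log n)$. Bernstein's inequality and convexity then linearize the estimate. Next, we compare the maximum of the linear term with that of a stationary Gaussian process, using the test function $\exp(-\sum_j e^{\beta(x_j-y)})$. The Taylor remainder is an average over windows, and each window involves only its own observations. The sparsity therefore takes care of itself, and no coupling or rearrangement is needed.

The individual devices are known. The grid argument goes back to Bahadur (1966), and the use of convexity follows Pollard (1991). Approximation by finite memory was used for simultaneous inference by Liu and Wu (2010). Lemma 4 combines Gaussian interpolation under local dependence, as in Röllin (2013), with the stability of exponential weights used by Chernozhukov, Chetverikov and Kato (2013). We prove everything we need from these sources. Apart from textbook facts, the only quoted result is the classical extreme value theorem for a stationary Gaussian process, on which the original proof also relies.

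Section 2 fixes notation. Section 3 states the results and explains two necessary corrections to the printed theorem. Section 4 contains the proofs.

## 2. Preliminaries

Write $\|\cdot\|_q$ for the $\mathcal L^q$ norm, $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\star$ for convolution. Constants $C$ do not depend on $n$. For a bandwidth $b=b_n$, put

$$N=nb,\quad L=\log n,\quad t_i=i/n,\quad u_i=u_i(t)=(t_i-t)/b,\quad \mathcal T_n=[b,1-b].$$

### 2.1. Local linear quantile estimator

Fix $\alpha\in(0,1)$. Let $F(t,\cdot)$, $f(t,\cdot)$ and $Q(t)$ be the distribution function, density and $\alpha$th quantile of $\zeta_i(t)=G(t,\mathcal F_i)$, and set $f_t=f(t,Q(t))$. With $\rho(x)=\alpha x^++(1-\alpha)(-x)^+$, the estimate $\hat Q(t)=\hat Q_b(t)$ is the first coordinate of a minimizer of

$$(\beta_0,\beta_1)\mapsto \frac1N\sum_{i=1}^nK(u_i)\,\rho\big(X_i-\beta_0-\beta_1(t_i-t)\big).\tag{1}$$

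Our bounds hold for every choice of minimizer.

### 2.2. The dependence measures

Let $\mathcal F_k^*$ be $\mathcal F_k$ with $\varepsilon_0$ replaced by an independent copy. Following Wu (2005) and Zhou (2010), set

$$\delta_H(k,p)=\sup_{t,x}\|H(t,x,\mathcal F_k)-H(t,x,\mathcal F_k^*)\|_p .$$

The system $H$ is called UGMC($p$) if $\delta_H(k,p)=O(\chi^k)$ for some $\chi\in(0,1)$. Two systems are relevant:

$$J(t,x,\mathcal F_i)=I\{\zeta_i(t)\le x\},\qquad F(t,x,\mathcal F_i)=\mathbb P(\zeta_{i+1}(t)\le x\mid\mathcal F_i).$$

## 3. Main results

### 3.1. Assumptions

The labels follow Zhou (2010).

- **(A1)** $f$ is Lipschitz on $[0,1]\times\mathbb R$, and $\inf_t f_t>0$.
- **(A2)** Let $\gamma_k(t)=\operatorname{cov}[J(t,Q(t),\mathcal F_0),J(t,Q(t),\mathcal F_k)]$ and $\sigma^2(t)=\sum_{k\in\mathbb Z}\gamma_k(t)$. The function $\sigma$ is Lipschitz and positive on $[0,1]$.
- **(A3)** For some $q\ge1$, $\|\zeta_0(s)-\zeta_0(t)\|_q\le C|s-t|$.
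- **(A5′)** $J$ is UGMC(4).
- **(K1)** $K$ is a symmetric density with support $[-1,1]$, and $K\in\mathcal C^1[-1,1]$.

Put $\phi=\int K^2$, $\mu_2=\int u^2K(u)\,du$ and $\mathfrak C=\phi^{-1}\int_{-1}^1(K')^2$.

Zhou's conditions (A4) and (A6) require summable dependence measures for the first three $x$-derivatives of $F(t,x,\mathcal F_i)$, and boundedness of the first. We need neither.

Zhou's (A5) asks that $F(t,x,\mathcal F_i)$ be UGMC(4). The original proof asserts that this implies (A5′), and uses (A5′) as condition (iii) of Theorem 4 there. The implication is false in general. Proposition 1 below shows that the conclusion itself can fail under the printed assumptions.

**Remark 1.** The distinction is harmless in the usual models. Suppose that $G(t,\mathcal F_k)$ is nondecreasing in $\varepsilon_k$, as in location-scale models. For $k\ge1$, the variables $J(t,x,\mathcal F_k)$ and $J(t,x,\mathcal F_k^*)$ are then indicators of nested half-lines in $\varepsilon_k$. Integrating over $\varepsilon_k$ gives $\delta_J(k,4)^4\le\delta_F(k-1,4)$, so (A5) does imply (A5′). Under (A1), condition (A5′) also holds whenever $\sup_t\|G(t,\mathcal F_k)-G(t,\mathcal F_k^*)\|_q$ decays geometrically for some $q>0$, by (8) below.

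### 3.2. Simultaneous confidence bands

Define the maximal deviation

$$M_n=\sup_{t\in\mathcal T_n}\frac{\sqrt N f_t}{\sqrt\phi\,\sigma(t)}\,\big|\hat Q(t)-Q(t)-\mu_2b^2Q''(t)/2\big|$$

and the centering

$$B(T)=\sqrt{2\log T}+\frac{\log c_T}{\sqrt{2\log T}},\qquad
c_T=\begin{cases}\sqrt{\mathfrak C}/(2\pi),&K(1)=0,\\[2pt] K(1)^2\phi^{-1}\sqrt{(\log T)/\pi},&K(1)>0.\end{cases}$$

**Theorem 1.** *Assume (A1)–(A3), (A5′), (K1) and $Q\in\mathcal C^3[0,1]$. If $nb/\log^{16}n\to\infty$ and $nb^7\log n\to0$, then for every $x\in\mathbb R$,*

$$\mathbb P\Big(M_n-B(1/b)\le\frac{x}{\sqrt{2\log(1/b)}}\Big)\to e^{-2e^{-x}}.\tag{2}$$

The original theorem requires $\sqrt n\,b/\log^5n\to\infty$, so all its bandwidths are covered. Its centering is ours for $K(1)=0$, a restriction that is tacit there. For $K(1)>0$, Theorem 1 shows that the centering must be changed as above.

**Proposition 1.** *There are a stationary process, a kernel with $K(1)=0$ and bandwidths that satisfy all the printed assumptions of Theorem 1 of Zhou (2010), and for which the probability in (2) tends to $0$ for every $x$.*

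### 3.3. The integrated squared difference test

The lemmas behind Theorem 1 also give Theorem 3 of Zhou (2010). Let $\tilde Q=2\hat Q_b-\hat Q_{\sqrt2b}$, $K^*(u)=2K(u)-K(u/\sqrt2)/\sqrt2$ and $\mathcal T_n^*=[\sqrt2b,1-\sqrt2b]$. For a Lipschitz weight $\varpi\ge0$ and a continuous hypothesized curve $Q_n^o$, put

$$T_n^*=\int_{\mathcal T_n^*}(\tilde Q-Q_n^o)^2\varpi,\qquad \varpi^*(t)=\varpi(t)\sigma^2(t)/f_t^2 .$$

**Theorem 2.** *Assume (A1)–(A3), (A5′), (K1), $Q\in\mathcal C^2[0,1]$, $nb^4/\log^{10}n\to\infty$ and $nb^{9/2}=O(1)$. Suppose that $n^{1/2}b^{1/4}(Q-Q_n^o)\to\eta$ uniformly on $[0,1]$. Then*

$$n\sqrt b\,T_n^*-\frac{K^*\star K^*(0)}{\sqrt b}\int_0^1\varpi^*-\int_0^1\eta^2\varpi$$

*converges in distribution to a centered normal law with variance $2\int_{\mathbb R}(K^*\star K^*)^2\int_0^1(\varpi^*)^2$.*

## 4. Proofs

In the lemmas we assume (A1)–(A3), (A5′), (K1), $Q\in\mathcal C^2[0,1]$, $N/L^{16}\to\infty$ and $b=O(n^{-1/7})$. These conditions hold in both theorems. We take $n$ large throughout. Note that $F(t,Q(t))=\alpha$, and that $f$ is bounded because the densities $f(t,\cdot)$ are uniformly Lipschitz.

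If $g$ has bounded variation and vanishes outside $[-c,c]$, then for $t\in[cb,1-cb]$ and all $s$,

$$\sum_{i=1}^ng(u_i(t))=N\int g+O(1),\qquad \sum_{i=1}^n|g(u_i(t))-g(u_i(s))|=O(1+n|t-s|).\tag{3}$$

The constants depend only on the variation of $g$, since the $u_i$ have spacing $1/N$.

Let $J_i^{[k]}(t,x)=\mathbb E[J(t,x,\mathcal F_i)\mid\varepsilon_{i-k+1},\dots,\varepsilon_i]$. The increment $J_i^{[k+1]}-J_i^{[k]}$ is a conditional expectation of the change in $J$ caused by resampling $\varepsilon_{i-k}$. By martingale convergence,

$$\|J(t,x,\mathcal F_i)-J_i^{[k]}(t,x)\|_2\le\sum_{l\ge k}\delta_J(l,2)\le C\chi^k.\tag{4}$$

Fix an integer $m\asymp L$ for which the last bound is at most $n^{-8}$, and put

$$\psi_i=\alpha-I\{X_i\le Q(t_i)\},\qquad \xi_i=\alpha-J_i^{[m]}(t_i,Q(t_i)).$$

Then $\mathbb E\xi_i=0$, $|\xi_i|\le1$ and $\|\psi_i-\xi_i\|_2\le n^{-8}$. Moreover, $\xi_i$ depends only on $\varepsilon_{i-m+1},\dots,\varepsilon_i$.

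The first two lemmas linearize the estimate.

**Lemma 1.** *Let $H=\sum_iw_i(I\{X_i\le x_i\}-I\{X_i\le y_i\})$, summed over at most $3N$ consecutive indices. Suppose that $w_i\in[-1,1]$ and $x_i,y_i\in[-\infty,\infty)$ are nonrandom, with $|F(t_i,x_i)-F(t_i,y_i)|\le v$. Then, with probability at least $1-3n^{-7}$,*

$$|H-\mathbb EH|\le C(L\sqrt{Nv}+L^2).$$

*Proof.* Replace each indicator by the corresponding $J_i^{[m]}$. This preserves $\mathbb EH$. By Markov's inequality, it changes $H$ by at most $1$ outside an event of probability $2n^{-7}$.

Split the new sum by residues modulo $m$. Each class has at most $4N/m$ independent terms, bounded by $1$ and with variance at most $v$. By Bernstein's inequality, its sum is within $C(\sqrt{NvL/m}+L)$ of its mean with probability at least $1-n^{-8}$. Add the $m$ bounds. ∎

**Lemma 2.** *Put $r=L/\sqrt N+b^2$, $e_n=L\sqrt{r/N}+r(b+r)$ and $d_i=Q(t_i)-Q(t)-Q'(t)(t_i-t)$. Then*

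$$\sup_{t\in\mathcal T_n}\Big|\hat Q(t)-Q(t)-\frac1N\sum_iK(u_i)\Big(\frac{\xi_i}{f_t}+d_i\Big)\Big|=O_{\mathbb P}(e_n).$$

*Proof.* Only indices with $|u_i|\le1$ matter, and for these $d_i=O(b^2)$. Note that $L^2/N\le r^2\le e_n=o(r)$. Let $z_i=(1,u_i)^\top$, $\Lambda=\operatorname{diag}(1,\mu_2)$ and

$$\theta_t=\Lambda^{-1}\frac1N\sum_iK(u_i)z_i\Big(\frac{\psi_i}{f_t}+d_i\Big).$$

Apply Lemma 1 with $x_i=Q(t_i)$, $y_i=-\infty$ and $v=1$ at each $t=t_j\in\mathcal T_n$, and use (3) between these points. This gives a constant $C_1$ such that $\sup_t|\theta_t|\le C_1r$ with probability tending to one.

Write the fitted values in (1) as $\ell_i=Q(t)+Q'(t)(t_i-t)+z_i^\top\theta$ with $\theta\in\mathbb R^2$. The loss is convex in $\theta$, and it has the subgradient

$$\Psi(t,\theta)=\frac1N\sum_iK(u_i)z_i(I\{X_i\le\ell_i\}-\alpha)=H(t,\theta)-\frac1N\sum_iK(u_i)z_i\psi_i,$$

where

$$H(t,\theta)=\frac1N\sum_iK(u_i)z_i\big(I\{X_i\le\ell_i\}-I\{X_i\le Q(t_i)\}\big).$$

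Consider the set $\Theta=\mathcal T_n\times\{|\theta|\le2C_1r\}$. On it, $\ell_i-Q(t_i)=z_i^\top\theta-d_i=O(r)$. Hence (A1) and (3) give

$$\mathbb EH(t,\theta)=f_t\Lambda\theta-\frac{f_t}N\sum_iK(u_i)z_id_i+O(r(b+r)).\tag{5}$$

We claim that, with probability tending to one,

$$\sup_\Theta|H-\mathbb EH|\le Ce_n.\tag{6}$$

On an $n^{-2}$-net of $\Theta$ with $O(n^6)$ points, this follows from Lemma 1 with $v=Cr$.

Now move from a net point to a point of $\Theta$ within distance $n^{-2}$. By (3), the weights $K(u_i)z_i$ change by $O(1)$ in total. Each $\ell_i$ in the window of the net point changes by $O(n^{-2}/b)$, which is less than $1/n$. So an indicator can change only if $\ell_i-1/n<X_i\le\ell_i+1/n$ at the net point. The number of such $i$ in the window has mean $O(1)$. By Lemma 1 with $v=C/n$, it is $O(L^2)$ at all net points simultaneously, with probability tending to one. Thus $H$ and $\mathbb EH$ change by $O(L^2/N)$, which proves (6).

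By (5) and (6), with probability tending to one,

$$\sup_\Theta|\Psi(t,\theta)-f_t\Lambda(\theta-\theta_t)|\le Ce_n.\tag{7}$$

For any constant $C_2$, the circle $|\theta-\theta_t|=C_2e_n$ lies in $\{|\theta|\le2C_1r\}$ because $e_n=o(r)$. If $C_2$ is large, (7) gives $\Psi(t,\theta)^\top(\theta-\theta_t)>0$ on this circle.

Every point outside the circle has the form $\theta+\lambda(\theta-\theta_t)$, with $\theta$ on the circle and $\lambda>0$. By the subgradient inequality, its loss is strictly larger than the loss at $\theta$. So every minimizer is within $C_2e_n$ of $\theta_t$, for all $t\in\mathcal T_n$. Take first coordinates and use $\mathbb E\sum_i|\psi_i-\xi_i|\le n^{-7}$. ∎

The next two lemmas compare the linear term with a Gaussian process. Put $S_g(t)=N^{-1/2}\sum_ig(u_i(t))\xi_i$.

**Lemma 3.** *Let $g=K$ and $s,t\in\mathcal T_n$, or let $g=K^*$ and $s,t\in\mathcal T_n^*$. Uniformly in $s$ and $t$,*

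$$\mathbb E[S_g(s)S_g(t)]=\sigma(s)\sigma(t)\,(g\star g)\Big(\frac{s-t}b\Big)+O(b+L^3/N).$$

*Proof.* If $U$ has a bounded density, then for any random variable $U'$ and any $\lambda,q>0$,

$$\mathbb E|I\{U\le0\}-I\{U'\le0\}|\le\mathbb P(|U|\le\lambda)+\mathbb P(|U-U'|>\lambda)\le C\lambda+\lambda^{-q}\,\mathbb E|U-U'|^q.\tag{8}$$

For $|k-i|<m$, take $U=\zeta_k(t_i)-Q(t_i)$, $U'=X_k-Q(t_k)$, $q=1$ and $\lambda=\sqrt{m/n}$. By (A3) and (4),

$$\mathbb E\xi_i\xi_k=\gamma_{k-i}(t_i)+O(\sqrt{m/n}).$$

For $|k-i|\ge m$ we have $\mathbb E\xi_i\xi_k=0$. Also $|\gamma_l(t)|\le C\chi^{|l|}$ by (4), because $J_l^{[l]}$ is independent of $\mathcal F_0$ for $l\ge1$. Therefore, for $m\le i\le n-m$,

$$\sum_k\mathbb E\xi_i\xi_k=\sigma^2(t_i)+O(\sqrt{m^3/n})=\sigma^2(t_i)+O(b+m^3/N).$$

In the sum $\sum_{i,k}g(u_i(s))g(u_k(t))\mathbb E\xi_i\xi_k$, replacing $u_k(t)$ by $u_i(t)$ costs $O(m^2)$, by (3). The indices $i<m$ and $i>n-m$ contribute $O(m^2)$. Whenever both weights are nonzero, $\sigma^2(t_i)=\sigma(s)\sigma(t)+O(b)$. It remains to apply (3) to the product of the two weights and divide by $N$. ∎

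**Lemma 4.** *Let $a_1,\dots,a_n\in\mathbb R^p$ be nonrandom, with $|a_{ij}|\le a$ for all $i,j$ and $\sum_i|a_{ij}|\le A$ for all $j$. Let $S=\sum_i\xi_ia_i$, and let $Y$ be a centered Gaussian vector with $\max_{j,k}|\mathbb ES_jS_k-\mathbb EY_jY_k|\le\Delta$. For $y\in\mathbb R$ and $0<\beta\le1/(ma)$, put*

$$h(x)=e^{-T(x)},\qquad T(x)=\sum_{j=1}^pe^{\beta(x_j-y)}.$$

*Then, with an absolute constant $C$,*

$$|\mathbb Eh(S)-\mathbb Eh(Y)|\le C(\beta^2\Delta+\beta^3m^2a^2A).$$

*Proof.* The weights $\omega_j(x)=e^{\beta(x_j-y)}/T(x)$ sum to one and satisfy $\omega_j(x+v)\le e^{2\beta|v|_\infty}\omega_j(x)$. The derivatives of $T$ are

$$D^kT[v_1,\dots,v_k]=\beta^k\,T\sum_j\omega_jv_{1j}\cdots v_{kj}.$$

Since $T^ke^{-T}$ is bounded for $k\le3$, the chain rule gives

$$\sum_{j,k}|\partial_{jk}h|\le C\beta^2,\qquad |D^3h(x)[v_1,v_2,v_3]|\le C\beta^3|v_2|_\infty|v_3|_\infty\sum_j\omega_j(x)|v_{1j}|.\tag{9}$$

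Take $Y$ independent of the innovations, and let $W=S\sin\vartheta+Y\cos\vartheta$ for $0\le\vartheta\le\pi/2$. Gaussian integration by parts yields

$$\frac{d}{d\vartheta}\mathbb Eh(W)=\cos\vartheta\,\Big\{\sum_i\mathbb E\big(\xi_iDh(W)[a_i]\big)-\sin\vartheta\sum_{j,k}\mathbb E(Y_jY_k)\,\mathbb E\partial_{jk}h(W)\Big\}.\tag{10}$$

Fix $i$ and set

$$U=\sin\vartheta\sum_{|k-i|<m}\xi_ka_k,\qquad U'=\sin\vartheta\sum_{|k-i|<2m}\xi_ka_k.$$

Then $\xi_i$ is independent of $W-U$, and $\xi_iU$ is independent of $W-U'$. Both $U$ and $U'$ have maximum norm at most $4ma$, and within that distance of $W$ we have $\omega_j\le e^8\omega_j(W)$.

Write $\approx$ for equality up to an error of at most $C\beta^3m^2a^2\sum_j|a_{ij}|\,\mathbb E\omega_j(W)$. Using $\mathbb E\xi_i=0$, Taylor's formula and (9), we obtain

$$\begin{aligned}
\mathbb E\big(\xi_iDh(W)[a_i]\big)&=\mathbb E\big(\xi_i\{Dh(W)-Dh(W-U)\}[a_i]\big)\\
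&\approx\mathbb E\,D^2h(W-U')[a_i,\xi_iU]\\
&=\mathbb E\,D^2h(W-U')[a_i,\mathbb E(\xi_iU)]\\
&\approx\mathbb E\,D^2h(W)[a_i,\mathbb E(\xi_iU)].
\end{aligned}$$

Now sum over $i$. Since $\mathbb E(\xi_iU)=\sin\vartheta\,\mathbb E(\xi_iS)$, the main terms add up to $\sin\vartheta\sum_{j,k}\mathbb E(S_jS_k)\,\mathbb E\partial_{jk}h(W)$. The errors add up to at most $C\beta^3m^2a^2A$, because

$$\sum_j\omega_j(W)\sum_i|a_{ij}|\le A.$$

By (9), the derivative (10) is at most $C(\beta^2\Delta+\beta^3m^2a^2A)$ in absolute value. Integrate over $\vartheta$. ∎

We shall use the following classical result [Bickel and Rosenblatt (1973), Theorem A1 and Corollary A1]. Let $Z$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance $R$ has compact support and that $R(v)=1-c|v|^\kappa+o(|v|^\kappa)$ as $v\to0$, where $c>0$ and $\kappa\in\{1,2\}$. Then, as $T\to\infty$,

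$$\mathbb P\Big(\sup_{[0,T]}|Z|\le\sqrt{2\log T}+\frac{x+\log c_T}{\sqrt{2\log T}}\Big)\to e^{-2e^{-x}},\tag{11}$$

where $c_T=\sqrt{2c}/(2\pi)$ for $\kappa=2$, and $c_T=c\sqrt{(\log T)/\pi}$ for $\kappa=1$.

**Proof of Theorem 1.** Since $\log(1/b)\le L$ and the limit law is continuous, errors $o_{\mathbb P}(L^{-1/2})$ in $M_n$ are negligible.

By Taylor's formula and (3), $N^{-1}\sum_iK(u_i)d_i=\mu_2b^2Q''(t)/2+O(b^3+b^2/N)$, and this error is $O(e_n)$. Moreover,

$$\sqrt{NL}\,e_n\le C\big(\sqrt{L^3r}+bL^{3/2}+L^{5/2}N^{-1/2}+\sqrt{nb^7L}\big)\to0.$$

So Lemma 2 gives

$$M_n=\sup_{t\in\mathcal T_n}|S(t)|+o_{\mathbb P}(L^{-1/2}),\qquad S(t)=\frac{S_K(t)}{\sqrt\phi\,\sigma(t)}.$$

Let $\mathbb B$ be a two-sided Brownian motion and put

$$Z(s)=\phi^{-1/2}\int K(u-s)\,d\mathbb B(u)=-\phi^{-1/2}\int\mathbb B(s+u)\,dK(u),$$

where $dK$ includes any jumps at $\pm1$. This process is stationary and continuous, with covariance $R=K\star K/\phi$. As $v\to0$,

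$$1-R(v)=\frac1{2\phi}\int\{K(u+v)-K(u)\}^2\,du\sim\begin{cases}\mathfrak Cv^2/2,&K(1)=0,\\ K(1)^2|v|/\phi,&K(1)>0.\end{cases}$$

Apply (11) with $T=1/b-2$. Since $B(T+2)-B(T)=O(1/T)$, the limit (2) holds with $\sup_{t\in\mathcal T_n}|Z(t/b)|$ in place of $M_n$.

Let $M_S$ and $M_Z$ be the maxima of $|S(t)|$ and $|Z(t/b)|$ over the points $t=t_j\in\mathcal T_n$. By (3) and (A2), $M_S$ is within $O(N^{-1/2})$ of the corresponding supremum. For $M_Z$, the second formula for $Z$ bounds the gap by $C$ times the largest oscillation of $\mathbb B$ on the intervals $[(j-1)/N,j/N]$, $1\le j\le n$. This is $O_{\mathbb P}(\sqrt{L/N})$, by the reflection principle and a union bound. Both gaps are negligible.

Apply Lemma 4 to the vectors $(\pm S(t_j))_j$ and $(\pm Z(t_j/b))_j$, with $\beta=L^2$. Here $p\le2n$, $a=CN^{-1/2}$ and $A=CN^{1/2}$, so $\beta ma\to0$. Lemma 3 gives $\Delta=O(b+L^3/N)$. Uniformly in $y$, the two expectations of $h$ therefore differ by

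$$O(L^4b+L^7/N+L^8/\sqrt N)=o(1).$$

The definition of $h$ gives

$$I\{\max_jx_j\le y-2/L\}-2/n\le h(x)\le I\{\max_jx_j\le y+2/L\}+e^{-n^2}.$$

Hence, uniformly in $y$,

$$\mathbb P(M_Z\le y-4/L)-o(1)\le\mathbb P(M_S\le y)\le\mathbb P(M_Z\le y+4/L)+o(1).$$

As $4/L=o(L^{-1/2})$, this proves (2). ∎

**Proof of Theorem 2.** The bandwidth conditions give $r=O(L/\sqrt N)$ and $N\ge b^{-3}$. Hence $\sqrt Ne_n=O(L^2b^{3/4})=o(\sqrt b)$ and $L^3/N=O(b)$. Since $\int u^2K^*(u)\,du=0$ and $Q''$ is uniformly continuous,

$$N^{-1}\sum_iK^*(u_i)d_i=o(b^2)=o(n^{-1/2}b^{-1/4}).$$

Put $V(t)=S_{K^*}(t)/f_t$. Lemma 2, at the bandwidths $b$ and $\sqrt2b$, shows that uniformly on $\mathcal T_n^*$,

$$\sqrt N(\tilde Q-Q_n^o)=V+b^{1/4}\eta_n+o_{\mathbb P}(\sqrt b),$$

where $\eta_n$ is nonrandom and $\eta_n-\eta\to0$ uniformly. By Lemma 3, $\int V^2=O_{\mathbb P}(1)$. Thus, with all integrals over $\mathcal T_n^*$,

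$$n\sqrt b\,T_n^*=b^{-1/2}\int V^2\varpi+2b^{-1/4}\int V\eta_n\varpi+\int\eta_n^2\varpi+o_{\mathbb P}(1).\tag{12}$$

The restrictions of $V$ to sets at distance at least $3b$ are independent. So the second term in (12), which is centered, has variance $O(\sqrt b)$. The third term tends to $\int_0^1\eta^2\varpi$.

For the first term we use cumulants, as in Janson (1988). A joint cumulant of $k$ of the $\xi_i$ is bounded, and it vanishes if the ordered indices have a gap of at least $m$. Joint cumulants of values of $V$ of any fixed order $k\ge3$ are therefore $O(m^{k-1}N^{1-k/2})=o(1)$. It follows that each moment of $V(t)$ is uniformly bounded, and that uniformly in $s$ and $t$,

$$\operatorname{cov}(V^2(s),V^2(t))=2\{\mathbb EV(s)V(t)\}^2+o(1).$$

This covariance vanishes for $|s-t|\ge3b$. By Lemma 3, the first term in (12) has mean $b^{-1/2}K^*\star K^*(0)\int_0^1\varpi^*+O(\sqrt b)$, and its variance tends to the stated value.

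Finally, the joint cumulant of $V^2(s_1),\dots,V^2(s_k)$ is bounded and vanishes outside a set of volume $O(b^{k-1})$. The $k$th cumulant of the first term is thus $O(b^{k/2-1})$, which tends to zero for $k\ge3$. The method of moments completes the proof. ∎

**Proof of Proposition 1.** Let $\nu_i$ be i.i.d. standard normal. Independently, let $\tau_i$ be i.i.d. nonnegative integers with

$$\mathbb P(\tau_0\ge k)=\frac{c}{k\log^2(k+1)},\qquad k\ge1,$$

where $c>0$ is so small that $\mathbb E\tau_0\le1/2$. Let $\varepsilon_i$ encode $(\nu_i,\tau_i)$ through a Borel isomorphism. Put $s_i=1$ if $\tau_j\ge i-j$ for some $j<i$, and $s_i=-1$ otherwise. Then $\mathbb P(s_i=1)\le\mathbb E\tau_0\le1/2$. Take $\alpha=1/2$, the Epanechnikov kernel, and

$$X_i=s_i\nu_i+\nu_{i-1}.$$

Since $s_{i+1}$ is determined by $\mathcal F_i$, we have $F(t,x,\mathcal F_i)=\Phi(x-\nu_i)$, where $\Phi$ is the standard normal distribution function. This function and its derivatives are bounded and depend on $\varepsilon_i$ alone, so (A4)–(A6) hold. The process is stationary with centered normal marginals of variance $2$, so (A1) and (A3) hold and $Q\equiv0$.

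Given the signs, $(X_i)$ is centered, Gaussian and 1-dependent, and $X_i$ and $X_{i+1}$ have correlation $s_i/2$. The normal orthant formula gives $\gamma_1=\mathbb E\arcsin(s_0/2)/(2\pi)=\mathbb Es_0/12$. Hence (A2) holds, with

$$\sigma^2=\tfrac14+\tfrac16\,\mathbb Es_0\in\big[\tfrac1{12},\tfrac14\big].$$

The process $X_i^+=\nu_i+\nu_{i-1}$ has the same marginals and satisfies the conditions of our Theorem 1, but its long-run variance in (A2) is $\sigma_+^2=5/12$.

Let $k_n=\lfloor n/L^3\rfloor$ and $b=k_n^{4/5}/n$. Then $\sqrt n\,b/L^5\to\infty$ and $nb^7L\to0$, as required. Also $n\,\mathbb P(\tau_0\ge k_n)\asymp L\to\infty$. So, with probability tending to one, some $j\in[1,n/2]$ has $\tau_j\ge k_n$.

Take the first such $j$. Then $s_{j+1}=\dots=s_{j+k_n}=1$. Given $(\tau_i)$, the stretch $X_{j+1},\dots,X_{j+k_n}$ is therefore distributed as $X_1^+,\dots,X_{k_n}^+$. For windows inside this stretch, $\hat Q$ is exactly the estimate computed from these $k_n$ observations with bandwidth $k_n^{-1/5}$.

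Apply Theorem 1 to that sample. Since $\log k_n^{1/5}\sim\log(1/b)$, we obtain

$$M_n\ge\{\sigma_+/\sigma-o_{\mathbb P}(1)\}\sqrt{2\log(1/b)}.$$

But $\sigma_+/\sigma\ge\sqrt{5/3}>1$, whereas $B(1/b)\sim\sqrt{2\log(1/b)}$. The probability in (2) thus tends to zero. ∎
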